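# PromiseUEOPL-Hardness of Linear Complementarity Problems without Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Moré's trust region method for complementarity problems converges from every nonnegative starting point if his least squares function has bounded level sets and its only stationary point is a nondegenerate solution. We prove that linear complementarity problems with these properties are at least as hard as the promise version of Unique End of Potential Line. Hence no algorithm solves them in polynomial time if one-way permutations and indistinguishability obfuscation exist. Four other standard merit functions also have a single stationary point on our problems, and this remains true under all diagonal scalings in a range prescribed in advance. The matrix is unit triangular except for two rows; with one exceptional row such problems can be solved in polynomial time. With three exceptional rows and no assumption on the stationary points, finding a stationary point of the least squares function to a tolerance given in binary is CLS-complete.

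## 1 Introduction

Global methods for the complementarity problem

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^Tf(x)=0 \tag{1.1}$$

usually minimize a merit function, and their theory consists largely of conditions under which stationary points are solutions. We ask whether this property makes the problem tractable. Throughout, $f(x)=Mx+q$, where $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$ are given in binary.

Moré [15] works with the formulation

$$\min\Big\{F(x,y)=\tfrac12\|f(x)-y\|^2+\tfrac12\sum_i(x_iy_i)^2:\ x\ge0,\ y\ge0\Big\}. \tag{1.2}$$

He proves that a stationary point yields a solution exactly when it satisfies a regularity condition, and that this condition holds, in particular, when $M$ is a P-matrix. Further sufficient conditions are due to Andreani, Júdice, Martínez, and Patrício [1]. The most favorable situation for this theory is the following.

- **(G1)** The level sets of (1.2) are bounded.
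- **(G2)** Problem (1.2) has exactly one stationary point $(x^*,y^*)$, and $x^*$ solves (1.1).
- **(G3)** The solution is nondegenerate: $x^*+f(x^*)>0$, and $M_{\mathcal B}$ is nonsingular for $\mathcal B=\{i:x_i^*>0\}$.

Under these conditions Moré's method converges to the solution from every nonnegative starting point, Q-quadratically for suitable tolerances [15, Theorems 5.1, 6.2, and 6.5].

We also consider the formulations based on the work of Robinson [18], Pang and Gabriel [17], Fukushima [9], and Fischer [8]. They are, respectively,

$$\min\{\tfrac12\|f(w_+)+w-w_+\|^2:\ w\in\mathbb R^n\},\qquad x=w_+, \tag{1.3}$$

$$\min\{\tfrac12\|\min(x,f(x))\|^2:\ x\ge0\}, \tag{1.4}$$

$$\min\{\tfrac12\|f(x)\|^2-\tfrac12\|(f(x)-x)_+\|^2:\ x\ge0\}, \tag{1.5}$$

$$\min\Big\{\tfrac12\sum_i\Big(x_i+f_i(x)-\sqrt{x_i^2+f_i(x)^2}\Big)^2:\ x\in\mathbb R^n\Big\}. \tag{1.6}$$

Lower bounds are known for particular algorithms, such as pivoting methods (Murty [16]) and a globalized Newton method (Dussault, Frappier, and Gilbert [4]). Bounds for all algorithms come from the theory of total search problems. Babichenko and Rubinstein [2] proved that finding an approximate Kuhn-Tucker point of a polynomial of degree five is complete for the class CLS. Fearnley, Goldberg, Hollender, and Savani [6] lowered the degree to two. These theorems make no uniqueness claim.

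Ghosh, Goldberg, and Hollender [10] recently proved a hardness theorem for bimatrix games with a unique equilibrium. Uniqueness of the solution, however, does not imply (G2). If

$$f(x)=(x_1+2x_2+1,\ 2x_1+x_2-3),$$

then $(0,3)$ is the only solution, but $x=y=(1,0)$ is stationary for (1.2). As far as we know, no hardness result has been published for linear complementarity problems that satisfy (G1)–(G3).

We reduce the promise version of Unique End of Potential Line, the problem that defines the class PromiseUEOPL of Fearnley, Gordon, Mehta, and Savani [7], to linear complementarity problems that satisfy (G1)–(G3). Thus, unless that class can be solved in polynomial time, Moré's convergence theorems cannot be strengthened to a polynomial bound, for his method or for any other.

A change of formulation does not reveal the difficulty. Given an integer $H$ in binary, we arrange that each of (1.2)–(1.6) has a single stationary point under every diagonal scaling with entries in $[1/H,H]$. Moreover, $M$ agrees with a unit lower triangular matrix except in two rows, and two cannot be replaced by one. Our results do not settle the complexity of P-matrix problems.

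Section 2 extracts the features that the five stationarity conditions have in common. In Section 3 we hide a line in a mapping of two or three variables, and in Section 4 we approximate this mapping and its derivative by a piecewise linear circuit. Section 5 turns the circuit into a complementarity problem. The lower bounds, and their limits, are in Section 6.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The operations $\min$ and $w_+=\max(w,0)$ act by components, and $M_{\mathcal B}$ is a principal submatrix. We say that $M$ has *defect $d$* if deleting its first $d$ rows and columns leaves a unit lower triangular matrix.

## 2 Stationary Points

For the nonsmooth problems (1.3) and (1.4), stationarity is meant in the sense of Clarke. A pair $(x,y)\ge0$ is *$\kappa$-stationary* for (1.2) if there are $\mu,\mu'\ge0$ with

$$\mu^Tx=\mu'^Ty=0,\qquad \|\nabla F(x,y)-(\mu,\mu')\|\le\kappa .$$

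In each formulation stationarity can be written as $a+M^Tb=0$, where $a_i$ and $b_i$ are the derivatives of the $i$th term with respect to $x_i$ and $f_i$, adjusted by multipliers. We use only the following properties of these numbers.

**Definition 2.1** *Let $K\ge1$. A quadruple $(x,g,a,b)$ of real numbers is $K$-balanced if the following conditions hold with $m=\min(x,g)$ and $\lambda=a+b$.*

- **(B1)** $ab\ge0$.
- **(B2)** $|m|\le K(|\lambda|+|\lambda|^{1/3})$.
- **(B3)** $b^2+m^2\le K(1+xa+gb)$.
- **(B4)** *If $x>K|g|$, then $|a|\le K|b||g|/x$. If, in addition, $x\ge K$, then $b=\omega g$ for some $\omega\in[1/K,K]$.*
- **(B5)** *If $g>K(|x|+|\lambda|)$ and $|x|\le1/K$, then $|b|\le K|a||x|/g$.*

*A vector $x\in\mathbb R^n$ is $(K,\kappa)$-critical, with certificate $(g,a,b)$, if each $(x_i,g_i,a_i,b_i)$ is $K$-balanced and*

$$\|g-f(x)\|\le\kappa,\qquad \|a+M^Tb\|\le\kappa. \tag{2.1}$$

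An *$H$-scaling* of $f$ is a mapping $x'\mapsto D_rf(D_vx')$, where $D_r$ and $D_v$ are diagonal with diagonal entries in $[1/H,H]$. We identify $x'$ with $x=D_vx'$.

**Lemma 2.2** *If $(x,y)$ is $\kappa$-stationary for* (1.2)*, then $x$ is $(10,(1+\|M\|)\kappa)$-critical. A stationary point of any of* (1.2)–(1.6)*, applied to an $H$-scaling of $f$, yields a $(10H^4,0)$-critical vector $x$.*

**Proof.** We first treat the unscaled problems with $K=10$, and omit the index $i$ in scalar formulas.

For (1.2), let $a=xy^2-\mu$, $b=x^2y-\mu'$, and $g=y+b$. With $r=f(x)-y$, the stationarity conditions give $\|a+M^Tr\|\le\kappa$ and $\|b-r\|\le\kappa$. This proves (2.1) with tolerance $(1+\|M\|)\kappa$. If $x,y>0$, then

$$a=xy^2,\qquad b=x^2y,\qquad g=(1+x^2)y,\qquad xa+gb=2(xy)^2+b^2.$$

Now (B2) and (B3) follow from $m\le\min(x,y)+b$. Conditions (B4) and (B5) follow from

$$a/b=y/x\le g/x,\qquad b/g=x^2/(1+x^2),\qquad b/a=(1+x^2)x/g.$$

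If $xy=0$, the quadruple satisfies

$$x,y\ge0,\qquad xy=xa=yb=0,\qquad ab\ge0,\qquad g=y+b. \tag{2.2}$$

Any such quadruple is balanced. Indeed, $|m|\le|b|$ and $xa+gb=b^2$. If $x>0$, then $a=0$ and $b=g$. If $g>|\lambda|$, then $y>0$ and $b=0$.

For (1.3), let $y=w_+-w$, $g=f(x)$, $b=g-y$, and $a=-M^Tb$. Stationarity gives $s_ia_i=(1-s_i)b_i$, where $s_i\in[0,1]$ equals $1$ if $w_i>0$ and $0$ if $w_i<0$. Hence (2.2) holds.

In the remaining cases $g=f(x)$, and $\mu$ is the multiplier of the bound. For (1.4) we have $a=(1-s)m-\mu$ and $b=sm$, where $s\in[0,1]$ equals $1$ if $g<x$ and $0$ if $g>x$. For (1.5) we have $a=(g-x)_+-\mu$ and $b=m$. In both cases

$$ab\ge0,\qquad |b|\le|m|\le|\lambda|,\qquad xa+gb\ge m^2 .$$

The hypothesis of (B4) gives $a=0$ and $b=g$. The hypothesis of (B5) gives $b=0$; for (1.5) this is because $0<x<g$ would imply $\lambda=g$.

For (1.6), let $r=\sqrt{x^2+g^2}$ and $\psi=x+g-r$. Then $a=\psi(1-x/r)$ and $b=\psi(1-g/r)$, with $a=b=0$ if $r=0$. We have

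$$xa+gb=\psi^2,\qquad |b|\le2|\psi|,\qquad |\lambda|\ge(2-\sqrt2)|\psi|,\qquad |\psi|\ge(2-\sqrt2)|m|,$$

the last inequality being due to Tseng [19]. This gives (B1)–(B3). If $x>10|g|$, then $1-x/r\le g^2/(2x^2)$, $|g/r|\le0.1$, and $|\psi-g|\le|g|/20$. This gives (B4), and (B5) follows by symmetry.

Finally, let $(g',a',b')$ be a certificate for $x'$ in a scaled problem, and set

$$x=D_vx',\qquad g=D_r^{-1}g',\qquad a=D_v^{-1}a',\qquad b=D_rb'.$$

Then (2.1) holds with $\kappa=0$. Signs and the quantity $xa+gb$ are unchanged, while each of $|x|,|g|,|a|,|b|,|m|,|\lambda|$ changes by a factor between $1/H$ and $H$. Thus (B1)–(B5) hold with $K=10H^4$. ■

## 3 Hidden Lines

An instance of *End of Potential Line* is a directed graph on $\{0,\dots,N-1\}$, with $N=2^\nu\ge2$, in which each vertex has at most one successor and at most one predecessor. Boolean circuits compute these neighbors, and also a potential $V(w)\in\{0,\dots,N-1\}$ that increases strictly along edges. Vertex $0$ has a successor and no predecessor.

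A *line* is a maximal path with at least one edge, and the *main line* is the one that starts at $0$. An *answer* is a first or last vertex of a line, other than $0$. Finding an answer is CLS-complete [5, 11]. The restriction to instances with a single line defines the class PromiseUEOPL [7].

We surround each line by a tube, in the spirit of Hirsch, Papadimitriou, and Vavasis [12] and Hubáček and Yogev [13]. Our mapping $G$ differs from theirs because we must exclude spurious stationary points for a whole family of weighted norms of $G$. The dimension is $d=3$ for a general instance, and $d=2$ if there is a single line. Fix an integer $K\ge1$, and set

$$W=8N^2,\qquad t_0=16K^2W^2,\qquad T=t_0+N\nu+1 .$$

Consider a line $w_0,\dots,w_r$. For $k\in\mathbb Z$, let $\pi_k$ be its last vertex with potential at most $k$, or $w_0$ if there is none. A vertex $w$ of this line equals $\pi_k$ exactly when

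- $w$ has no predecessor, or $V(w)\le k$; and
- $w$ has no successor, or its successor has potential greater than $k$.

The vertices $\pi_{k\pm1}$ are equal or adjacent to $\pi_k$, so they can be computed from $k$ and $\pi_k$.

For $j=k\nu+i$ with $0\le i<\nu$, define a pair of integers $Z_j$ as follows. One coordinate is $\pi_k$: the first if $k$ is even and the second if $k$ is odd. The other coordinate takes its $i$ lowest bits from $\pi_{k+1}$ and its remaining bits from $\pi_{k-1}$. This description is also correct for $i=\nu$. Hence

$$Z_{j+1}-Z_j=\theta\,2^ie,\qquad \theta\in\{-1,0,1\}, \tag{3.1}$$

where the coordinate vector $e$ depends only on the parity of $k$. Also, $Z_j=(w_0,w_0)$ for $j\le0$, and $Z_j=(w_r,w_r)$ for $j\ge N\nu$.

Let $\Pi$ be the identity on $\mathbb R^2$ if $d=3$, and let $\Pi(z_1,z_2)=Nz_1+z_2$ if $d=2$. Let $\sigma(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. The curve of the line is

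$$\gamma(t)=8\,\Pi\big(Z_j+\sigma(t-t_0-j)(Z_{j+1}-Z_j)\big),\qquad t_0+j\le t\le t_0+j+1 .$$

It satisfies $\|\gamma\|\le W$, $\|\gamma'\|\le W$, and, almost everywhere, $\|\gamma''\|\le3W$. It is constant for $t\le t_0$ and for $t\ge T-1$. For the main line, $\gamma(t)=0$ when $t\le t_0$.

Write $u=(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$ and $\zeta=\xi-\gamma(t)$. The *tube* of the line is the set where $\|\zeta\|\le2$. Its *core* is the part where $\|\zeta\|^2\le2$, and the rest is its *collar*. Different lines have different vertices $\pi_k$, so for $d=3$ their tubes are disjoint. Define

$$G(u)=\big(t-T\chi_1(\zeta),\ \xi-\chi_2(\zeta)\gamma(t)\big),\qquad \chi_i(\zeta)=1-\sigma(\|\zeta\|^2-i), \tag{3.2}$$

in each tube, and $G(u)=u$ elsewhere. Note that $\chi_2=1$ in the core and $\chi_1=0$ in the collar.

The *terminal ball* of a line is the open unit ball with center $(T,\gamma(T))$. In this ball $G(u)=u-(T,\gamma(T))$. A point is *exceptional* if $t\le t_0$ and it lies in the tube of a line other than the main line. If $u$ is exceptional or lies in a terminal ball, then rounding $\xi/8$ gives $\Pi(w,w)$ for an answer $w$.

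**Lemma 3.1** *There is an absolute integer constant $C_0\ge8$ such that the following statements hold with $L=C_0T^3$.*

1. *$G$ is differentiable, $\|G(u)-u\|\le L$, $\|G'(u)-I\|\le L$, and $G'$ has Lipschitz constant $L$. In a core, $\|G'(u)^{-1}\|\le L$.*
2. *The value $G(u)-u$ is unchanged when $u$ is projected onto $[-T,T]^d$.*
3. *$G$ and $G'$ can be evaluated at rational points in polynomial time.*
4. *If $\|G(u)\|<1$, then $u$ is exceptional or lies in a terminal ball.*

**Proof.** Both cutoff functions vanish near the boundary of a tube. The bounds on $G$ and $G'$ therefore follow from (3.2), the bounds on $\gamma$, and $W\le T$. In a core, $G$ is the composition of the shears $(t,\xi)\mapsto(t,\zeta)$ and $(t,\zeta)\mapsto(t-T\chi_1(\zeta),\zeta)$. Hence $\|G'(u)^{-1}\|\le(1+W)(1+5T)$.

The second statement holds because the curves are constant for $t\le-T$ and for $t\ge T$, and because $\|\xi\|<T$ in every tube.

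For the third statement we must locate the tube that contains $u$. The value of $t$ determines $j$, $k$, $i$, and $e$ in (3.1). For each of the three values of $\theta$, round

$$\xi/8-\sigma(t-t_0-j)\,\theta\,2^i\,\Pi e .$$

If $u$ is in a tube, one of the results is $\Pi Z_j$, from which we read $\pi_k$. We test each candidate for $\pi_k$, recompute its curve at $t$, and check whether $\|\zeta\|\le2$. Then we evaluate (3.2).

Finally, let $\|G(u)\|<1$. If $u$ is in a core, then $\|\zeta\|<1$, so $G(u)=(t-T,\zeta)$ and $u$ is in the terminal ball. If $u$ is in no core, then the first component of $G(u)$ is $t$, so $|t|<1$. Were $u$ not exceptional, we would have $G(u)=u$ and $\|\xi\|<1$, which would place $u$ in the core of the main line. ■

The Jacobian of $G$ may be singular in a collar. There, however, the first component of $G$ dominates the others, and it can be reduced by moving back along the tube. The next lemma makes this precise. From now on,

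$$\eta=1/(6L).$$

**Lemma 3.2** *Assume that $u$ is not exceptional, that $\|p-G(u)\|\le1$, and that $\|J-G'(u)\|\le\eta$. Let $\alpha,\beta\in\mathbb R^d$ satisfy the following conditions for each $j$.*

1. *$\alpha_j\beta_j\ge0$.*
2. *If $u_j\ge-T$, then $\beta_j=\omega_jp_j$ for some $\omega_j\in[1/K,K]$.*
3. *If $|u_j|\le T$, then $|\alpha_j|\le\eta|\beta_j|$.*

*Then $\|\alpha+J^T\beta\|\ge\eta\|\beta\|$.*

**Proof.** Let $r=\alpha+G'(u)^T\beta$. It suffices to prove that $\|r\|\ge\|\beta\|/(3L)$. The subscript $\xi$ denotes the last $d-1$ components.

Suppose first that $u$ is outside all tubes, or in the main tube with $t\le t_0$, or in a core with $t\ge T$. Then

$$G'(u)=\begin{pmatrix}1&z^T\\0&I\end{pmatrix},\qquad \|z\|\le L.$$

Hence $r_1=\alpha_1+\beta_1$ and $r_\xi=\alpha_\xi+\beta_\xi+\beta_1z$. The sign condition gives $|\beta_1|\le\|r\|$ and $\|\beta_\xi\|\le(1+L)\|r\|$, as required.

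If $u$ is in a core with $t_0\le t\le T$, then $\|\alpha\|\le\eta\|\beta\|$, and Lemma 3.1 gives $\|r\|\ge(1/L-\eta)\|\beta\|$.

In the remaining case $u$ is in a collar with $t\ge t_0$. Here $G(u)=(t,\ \zeta+(1-\chi_2)\gamma)$, so

$$\beta_1\ge(t_0-1)/K\ge15KW^2,\qquad \|\alpha_\xi\|\le\|\beta_\xi\|\le3KW,\qquad \alpha_1\ge0 .$$

The derivative of $\zeta$ in the direction $z=(1,\gamma'(t))$ is zero, and thus $G'(u)z=(1,(1-\chi_2)\gamma')$. It follows that

$$z^Tr\ge\beta_1-2W\|\beta_\xi\|\ge\tfrac12\beta_1\ge\tfrac14\|\beta\| .$$

Since $\|z\|\le2W$ and $8W\le L$, the proof is complete. ■

## 4 Circuits

A *circuit* with input $u\in\mathbb R^d$ and gates $v\in\mathbb R^{n-d}$ is specified by rational affine mappings

$$\ell(u,v)=Au+Bv+\ell_0,\qquad o(u,v)=Cu+Ev+o_0,$$

where $B$ is strictly lower triangular. The equation $v=\ell(u,v)_+$ has a unique solution $\hat v(u)$. We write $\hat\ell(u)$ and $\hat o(u)$ for the corresponding values of $\ell$ and of the output $o$.

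Given slopes $s\in[0,1]^{n-d}$, we define *formal gradients* by the chain rule, with the convention $v_i'=s_i\ell_i'$. With $S=\operatorname{diag}(s)$, the formal Jacobian of the output is

$$J(s)=C+E(I-SB)^{-1}SA. \tag{4.1}$$

The slopes are *$\delta$-consistent* at $u$ if $s_i=1$ whenever $\hat\ell_i(u)\ge\delta$, and $s_i=0$ whenever $\hat\ell_i(u)\le-\delta$. The other slopes are arbitrary.

Fearnley, Goldberg, Hollender, and Savani [6] showed that the Kuhn-Tucker conditions of a penalized circuit compute formal gradients, and that these may be far from true gradients. They controlled them with a maximum of local pieces attached to a few shifted grids. We use this idea, with pieces of a different shape, to approximate the whole derivative. Bit extraction by piecewise linear gates goes back to [3].

**Lemma 4.1** *Let $\varphi$ be a component of $G(u)-u$, and let $\rho\in(0,1)$ be rational. In polynomial time we can construct a circuit with scalar output and a rational $\delta>0$ such that*

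$$|\hat o(u)-\varphi(u)|\le\rho,\qquad \|J(s)-\varphi'(u)\|\le\rho$$

*for all $u\in\mathbb R^d$ and all $s$ that are $\delta$-consistent at $u$.*

**Proof.** Let $\Delta$ be the largest power of $1/2$ with $33L\Delta\le\rho/32$. Set $\vartheta=\rho\Delta/32$ and $\delta=\vartheta/512$. Absolute values are computed as $|r|=r_++(-r)_+$.

*Reduction to a box.* Let $R=T+1$, and replace each input by $-R+(u_j+R)_+-(u_j-R)_+$. The formal derivative of this expression lies in $[0,1]$, and equals $1$ if $|u_j|\le T$. By Lemma 3.1, the replacement changes neither $\varphi$ nor $\varphi'$, and $\partial_j\varphi(u)=0$ if $|u_j|\ge T$. It is therefore enough to treat $u\in[-R,R]^d$.

*Locating a grid point.* Fix one of the $8^d$ grids $\Delta(p+8\mathbb Z^d)$, where $p\in\{0,\dots,7\}^d$. Let $w$ be a point of this grid nearest to $u$. Put

$$\tau_j=\frac{u_j-\Delta p_j}{8\Delta}+\frac12+2^{k-1},$$

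where $k$ is chosen so that $0<\tau_j<2^k$ on the box. The distance from $\tau_j$ to $\mathbb Z+\frac12$ is $e_j=|u_j-w_j|/(8\Delta)$. The circuit computes $e_j$ exactly by applying $r\mapsto|r-2^i|$ to $\tau_j$ for $i=k-1,\dots,0,-1$.

Call an expression a *frozen bit* if its value is $0$ or $1$ and its formal gradient is zero. If $|r|\ge1/16$, then

$$(16r+\tfrac12)_+-(16r-\tfrac12)_+$$

is a frozen bit that indicates whether $r>0$. Suppose that $e_j\le7/16$ for all $j$. Then each $\tau_j$ is at least $1/16$ from the integers. By comparing with and subtracting successive powers of two, we obtain the binary digits of $\lfloor\tau_j\rfloor$ as frozen bits. The point $w$ is an affine function of these bits.

*The local piece.* The operations $1-\beta$ and $(2\beta+2\beta'-3)_+$ implement NOT and AND on frozen bits. By Lemma 3.1 we can therefore compute, as frozen bits, the fixed-point digits of the coefficients of an affine function $\varphi_w$ with

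$$|\varphi_w(w)-\varphi(w)|\le L\Delta^2,\qquad \|\varphi_w'-\varphi'(w)\|\le L\Delta .$$

For a frozen bit $\beta$, the expression $(u_j+2R(2\beta-1))_+-2R\beta$ has the value and the formal gradient of $\beta u_j$. Hence we can build an expression $Q_p$ that equals

$$\varphi_w(u)+\tfrac{\rho}{4}\|u-w\|_1$$

whenever all $e_j\le7/16$. In that case its formal gradient differs from $\varphi_w'$ by at most $\rho/4$ in each component. Moreover, $\|u-w\|\le7\Delta$, so

$$|\varphi_w(u)-\varphi(u)|\le(1+7+\tfrac{49}{2})L\Delta^2\le\vartheta. \tag{4.2}$$

By propagating bounds through the gates we find a number $P$ of polynomial length such that $|Q_p|\le P$ on the whole box. Define

$$\Phi_p=Q_p+16(P+L+1)\sum_j(e_j-\tfrac38)_+ .$$

If some $e_j>7/16$, then $\Phi_p\ge\varphi(u)+1$.

Call $p$ *near* if $\|u-w\|_1\le2\Delta$. In this case $e_j\le1/4$ for all $j$, so the added terms have value zero and slope zero. The formal gradient of $\Phi_p$ is then within $3L\Delta+\sqrt3\rho/4\le\rho$ of $\varphi'(u)$.

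Some grid has $\|u-w\|_1\le3\Delta/2$. Together with (4.2), this shows that

$$\varphi(u)-\vartheta\le\min_p\Phi_p\le\varphi(u)+13\vartheta,\qquad \Phi_p\ge\varphi(u)+15\vartheta\quad\text{if $p$ is not near}. \tag{4.3}$$

*The minimum.* Number the grids, and compute the output $\min_p\Phi_p$ by

$$m_1=\Phi_1,\qquad m_i=m_{i-1}-(m_{i-1}-\Phi_i)_+ .$$

If the gate in step $i$ has slope $s$, then $m_i'=(1-s)m_{i-1}'+s\Phi_i'$. Consistency implies that $\Phi_i<m_i+\delta$ if $s>0$, and that $m_{i-1}<m_i+\delta$ if $s<1$. By induction, the formal gradient of the output is a convex combination of those $\Phi_p'$ for which $\Phi_p$ exceeds the minimum by at most $8^d\delta\le\vartheta$. By (4.3), all these $p$ are near. This proves the estimate for the derivative, and (4.3) gives the estimate for the value. ■

**Theorem 4.2** *In time polynomial in the length of the instance and in $\log K$, we can construct a circuit with $d$ outputs and a rational $\delta>0$ such that*

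$$\|\hat o(u)-G(u)\|\le\eta/2,\qquad \|J(s)-G'(u)\|\le\eta/2 \tag{4.4}$$

*for all $u$ and all $s$ that are $\delta$-consistent at $u$. Moreover, if $\hat o(u)=0$, then no component of $\hat\ell(u)$ is zero.*

**Proof.** Apply Lemma 4.1 to each component with $\rho=\eta/12$, and add $u$ to the output. This gives (4.4) with $\eta/4$ in place of $\eta/2$.

The last property is obtained by a lexicographic perturbation. Suppose that $\hat o(u)=0$ and $\hat\ell_i(u)=0$ for some $i$. Then $(u,\hat v,\hat v-\hat\ell)$ has at most $n-1$ nonzero components. Hence $(o_0,\ell_0)$ lies in the span of $n-1$ columns of

$$\begin{pmatrix}C&E&0\\A&B-I&I\end{pmatrix}.$$

Each such span is orthogonal to a nonzero integer vector of polynomial length. Add $(\tau,\tau^2,\dots,\tau^n)$ to $(o_0,\ell_0)$. The inner product with any of these integer vectors is a nonzero polynomial in $\tau$ with coefficients of polynomial length. We can therefore choose $\tau>0$, of polynomial length, below all the positive roots of all these polynomials.

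We also take $\tau$ so small that $\hat o$ changes by at most $\eta/4$ and $\hat\ell$ by at most $\delta/2$, uniformly in $u$. The matrix $J(s)$ does not change, and slopes that are $\delta/2$-consistent for the new circuit are $\delta$-consistent for the old one. Replacing $\delta$ by $\delta/2$ completes the proof. ■

## 5 The Complementarity Problem

The gate equation $v=\ell_+$ is the complementarity condition $\min(v,v-\ell)=0$. This way of writing a circuit is standard; see Mehta [14] and [7]. We pair the inputs with the outputs, give the outputs a small weight $\varepsilon$, and shift the inputs away from their bounds. For the circuit of Theorem 4.2, let

$$x=\begin{pmatrix}u+c\mathbf 1\\ v\end{pmatrix},\qquad f(x)=\begin{pmatrix}\varepsilon\,o(u,v)\\ v-\ell(u,v)\end{pmatrix},\qquad M=\begin{pmatrix}\varepsilon C&\varepsilon E\\-A&I-B\end{pmatrix}, \tag{5.1}$$

where $\mathbf 1$ is the vector of ones and

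$$c=T+6KL(T+L+1).$$

The matrix $M$ has defect $d$. We use the subscripts $\mathcal I$ and $\mathcal G$ for the input and gate components.

In this section the constants in $O(\cdot)$ are independent of $\varepsilon\in(0,1]$, of $\kappa$, and of the point under consideration. Their logarithms are bounded by a fixed polynomial in the length of the instance and in $\log K$. Thus $K$, $L$, $c$, $1/\delta$, $\|M\|$, and $\|q\|$ are $O(1)$. Since $(I-SB)^{-1}=\sum_{k<n}(SB)^k$, the norm of this matrix and the Lipschitz constant of $J(\cdot)$ on the unit cube are also $O(1)$.

We require finitely many times that $\varepsilon$ be small in comparison with such constants. A suitable rational $\varepsilon$ can therefore be written down in polynomial time, and we fix one.

**Lemma 5.1** *For $x\in\mathbb R^n$, let $m=\min(x,f(x))$. Then*

$$v-\hat v(u)=O(\|m_{\mathcal G}\|),\qquad \|x\|=O\big((1+\|m\|)/\varepsilon\big).$$

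**Proof.** We have $v=\ell(u,v)_++m_{\mathcal G}$. Subtracting the equation for $\hat v$ gives $v-\hat v=SB(v-\hat v)+m_{\mathcal G}$ for a diagonal $S$ with entries in $[0,1]$. This proves the first estimate.

Lemma 3.1 and (4.4) now give $o(u,v)=u+O(1+\|m\|)$. For each input $j$, either $u_j+c=m_j$ or $\varepsilon o_j=m_j$. In both cases $u_j=O((1+\|m\|)/\varepsilon)$. The second estimate follows because $\hat v(u)=O(1+\|u\|)$. ■

**Theorem 5.2** *Let $x$ be $(K,\kappa)$-critical for* (5.1)*, with $0\le\kappa\le\varepsilon^7$, and assume that $u$ is not exceptional. Then $u$ lies in a terminal ball. If $\kappa=0$, then $x$ solves* (1.1)*, and every certificate has $a=b=0$.*

**Proof.** Let $(g,a,b)$ be a certificate. Put $\tilde m=\min(x,g)$, so that $\|\tilde m-m\|\le\kappa$.

We begin with a bound on $b$. By (2.1) and Lemma 5.1,

$$x^Ta+g^Tb=x^T(a+M^Tb)+q^Tb+(g-f(x))^Tb=O(1+\|\tilde m\|+\|b\|).$$

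Summing (B3) gives $\|b\|^2+\|\tilde m\|^2=O(1+\|\tilde m\|+\|b\|)$. Hence $b=O(1)$.

Next we eliminate the gates. Let $\lambda=a_{\mathcal G}+b_{\mathcal G}$. By (B1), $b_{\mathcal G}=S\lambda$ with slopes $s_i\in[0,1]$. When $\lambda_i=0$, we choose $s_i=1$ if $\hat\ell_i(u)>0$ and $s_i=0$ otherwise. The two blocks of $a+M^Tb=O(\kappa)$ are

$$a_{\mathcal I}+\varepsilon C^Tb_{\mathcal I}-A^TS\lambda=O(\kappa),\qquad (I-B^TS)\lambda+\varepsilon E^Tb_{\mathcal I}=O(\kappa).$$

The second block shows that $\lambda=O(\varepsilon)$. Solving it for $\lambda$ and substituting in the first block gives, by (4.1),

$$a_{\mathcal I}+\varepsilon J(s)^Tb_{\mathcal I}=O(\kappa). \tag{5.2}$$

We now show that the circuit is evaluated almost exactly. Condition (B2) gives $m_{\mathcal G}=O(\varepsilon^{1/3})$. With $p=g_{\mathcal I}/\varepsilon$, Lemma 5.1 yields

$$v=\hat\ell(u)_++O(\varepsilon^{1/3}),\qquad g_{\mathcal G}=(-\hat\ell(u))_++O(\varepsilon^{1/3}),\qquad p=\hat o(u)+O(\varepsilon^{1/3}).$$

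Consider a gate with $\hat\ell_i(u)\ge\delta$. Then $v_i\ge\delta/2$ and the corresponding component of $g$ is $O(\varepsilon^{1/3})$, so (B4) gives $1-s_i=O(\varepsilon^{1/3})$. If $\hat\ell_i(u)\le-\delta$, then that component of $g$ is at least $\delta/2$, while $v_i$ and $\lambda_i$ are $O(\varepsilon^{1/3})$. In this case (B5) gives $s_i=O(\varepsilon^{1/3})$.

Thus $s$ is within $O(\varepsilon^{1/3})$ of a $\delta$-consistent vector. Since $\varepsilon$ is small, (4.4) implies that

$$\|p-G(u)\|\le\eta,\qquad \|J(s)-G'(u)\|\le\eta. \tag{5.3}$$

We apply Lemma 3.2 with $\alpha=a_{\mathcal I}/\varepsilon^2$ and $\beta=b_{\mathcal I}/\varepsilon$. Its first condition is (B1). For the others, note that $|p_j|\le|u_j|+L+1$. If $u_j\ge-T$, the choice of $c$ gives

$$x_j\ge|u_j|+L+1+K.$$

Since $\varepsilon\le1/K$, both parts of (B4) apply. They give $\beta_j=\omega_jp_j$ with $\omega_j\in[1/K,K]$, and, when $|u_j|\le T$,

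$$|\alpha_j|\le\frac{K|p_j|}{x_j}|\beta_j|\le\frac{K(T+L+1)}{c-T}|\beta_j|=\eta|\beta_j| .$$

Lemma 3.2 and (5.2) show that $\beta=O(\kappa/\varepsilon^2)$. By (5.2) again, the same is true of $\alpha$. Hence

$$a_{\mathcal I}=O(\kappa),\qquad b_{\mathcal I}=O(\kappa/\varepsilon). \tag{5.4}$$

Since $\kappa\le\varepsilon^7$, condition (B2) gives $\min(x_j,\varepsilon p_j)=O(\varepsilon^2)$ for each input $j$. If the minimum were $x_j$, then $u_j\le1-c$, and so $p_j\le2+L-c\le-1$. The minimum would then be at most $-\varepsilon$, which is impossible for small $\varepsilon$. Therefore $p=O(\varepsilon)$, and (5.3) gives $\|G(u)\|<1$. By Lemma 3.1, $u$ lies in a terminal ball.

If $\kappa=0$, then (5.4) gives $a_{\mathcal I}=b_{\mathcal I}=0$, and the equation for the gates gives $\lambda=0$. Hence $a=b=0$ by (B1), and $\min(x,f(x))=0$ by (B2). ■

## 6 Lower Bounds

We can now prove the main result.

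**Theorem 6.1** *There is a polynomial-time algorithm that, given an instance of End of Potential Line with a single line and an integer $H\ge1$ in binary, produces a linear complementarity problem with the following properties.*

1. *The matrix $M$ has defect two.*
2. *The problem has a unique solution $x^*$, and* (G1)–(G3) *hold.*
3. *For every $H$-scaling of $f$, each of* (1.2)–(1.6) *has bounded level sets and exactly one stationary point, which corresponds to $x^*$.*
4. *The last vertex of the line can be computed from $x^*$ in polynomial time.*

**Proof.** Use (5.1) with $d=2$ and $K=10H^4$. There are no exceptional points, and there is one terminal ball.

The vector $\min(x,f(x))$ is bounded on the level sets of each formulation. For (1.2), and for (1.3) with $y=w_+-w$, this follows from

$$|\min(x_i,f_i(x))|\le|f_i(x)-y_i|+\sqrt{x_iy_i}.$$

The other three functions dominate a positive multiple of $\|\min(x,f(x))\|^2$. Scaling affects only the constants. Lemma 5.1 now bounds $x$, and then $y$ or $w$ is bounded as well. In particular, each formulation has a minimizer, and hence a stationary point.

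By Lemma 2.2 and Theorem 5.2, every stationary point yields a solution $x$ with $b=0$. For (1.2) and (1.3), the equation $b=0$ says that the residual vanishes, so $y$ or $w$ is determined by $x$.

We next prove that the solution is unique. Any solution gives a minimizer of (1.2), so its input $u$ lies in the terminal ball. Hence $x_{\mathcal I}>0$, $v=\hat v(u)$, and $\hat o(u)=0$. Let $u$ and $\bar u$ belong to two solutions. Divide the segment between them into finitely many pieces on which no $\hat\ell_i$ changes sign. On each piece, $\hat o$ agrees with an affine mapping with matrix $J(s)$, for slopes $s_i\in\{0,1\}$ that are consistent on that piece. Since $G'=I$ in the ball, (4.4) gives

$$0=(u-\bar u)^T\big(\hat o(u)-\hat o(\bar u)\big)\ge(1-\eta)\|u-\bar u\|^2 .$$

Thus the two solutions coincide.

At the solution, $x^*_{\mathcal I}>0$, and the gate components of $x^*+f(x^*)$ are the numbers $|\hat\ell_i(u)|$, which are positive by Theorem 4.2. If $M_{\mathcal B}$ had a nonzero null vector, a small step along it would give a second solution. This proves (G3). The last statement holds because $u$ lies in the terminal ball. ■

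**Corollary 6.2** *If some polynomial-time algorithm solves all linear complementarity problems of defect two that satisfy* (G1)–(G3)*, then every problem in PromiseUEOPL can be solved in polynomial time.*

The class PromiseUEOPL contains the P-matrix linear complementarity problem with no restriction on the defect, the problem of finding the sink of a unique sink orientation given by a circuit, and simple stochastic games [7]. Hubáček and Yogev [13] construct hard instances with a single line, assuming one-way permutations and indistinguishability obfuscation for polynomial-size circuits. Under these assumptions the algorithm in Corollary 6.2 does not exist.

Without a regularity assumption, Moré's method aims only at a stationary point. The same construction determines the complexity of this task.

**Theorem 6.3** *Given $M$, $q$, and a rational $\kappa>0$ in binary, the problem of finding a $\kappa$-stationary point of* (1.2) *is CLS-complete. It remains so for matrices of defect three.*

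**Proof.** Given any instance of End of Potential Line, use (5.1) with $d=3$ and $K=10$, and let $\kappa=\varepsilon^8$. By Lemma 2.2, a $\kappa$-stationary point yields a $(10,\varepsilon^7)$-critical vector. By Theorem 5.2, its input $u$ is exceptional or lies in a terminal ball. In both cases we obtain an answer.

For membership we use the fact that finding an approximate Kuhn-Tucker point of a polynomial of fixed degree on a box is in CLS [5]. With $z=(x,y)$ and $r=f(x)-y$,

$$z^T\nabla F(z)=r^T(r-q)+2\sum_i(x_iy_i)^2\ge-\tfrac14\|q\|^2. \tag{6.1}$$

Choose rational $\tau>0$ and $R$, of polynomial length, with

$$2\tau+\tfrac12\sqrt\tau\,\|q\|\le\kappa,\qquad R>1+\frac{\|q\|}{2\sqrt\tau}.$$

Let $z$ satisfy the Kuhn-Tucker conditions for $F(z)+\frac\tau2\|z\|^2$ on $[0,R]^{2n}$, with an error of norm at most $\tau$ in the gradient equation. Multiplying that equation by $z$ and using (6.1), we obtain

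$$\tau\|z\|^2\le\tfrac14\|q\|^2+\tau\|z\|.$$

Hence $\|z\|\le1+\|q\|/(2\sqrt\tau)<R$, and no upper bound is active. Since $\tau+\tau\|z\|\le\kappa$, the point $z$ is $\kappa$-stationary for (1.2). ■

The last result shows that Theorem 6.1 cannot be extended to defect one, or to P-matrices of fixed defect, unless PromiseUEOPL can be solved in polynomial time. The proof is the familiar nested bisection, which is used for contractions in [7].

**Theorem 6.4** *Problem* (1.1) *can be solved in polynomial time in each of the following cases.*

1. *$M$ has defect one, the solution is unique, and* (G3) *holds.*
2. *$M$ is a P-matrix of defect $d$, where $d$ is fixed.*

**Proof.** For $\tau\ge0$, let $x(\tau)$ have first component $\tau$ and satisfy the complementarity conditions with indices $i>1$. This vector is unique and continuous in $\tau$. It is found by forward substitution if the defect is one, and otherwise by solving a P-matrix problem of defect $d-1$. Let $\psi(\tau)=f_1(x(\tau))$. If $\psi(0)\ge0$, then $x(0)$ is the solution. Otherwise $x_1^*>0$ is the only zero of $\psi$.

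In the first case, (G3) implies that $\psi$ is affine near $x_1^*$, with slope $\det M_{\mathcal B}\ne0$. In the second case, note that for $\tau\ne\tau'$ and $i>1$,

$$\big(x_i(\tau)-x_i(\tau')\big)\big(f_i(x(\tau))-f_i(x(\tau'))\big)\le0 .$$

The P-property forces the product with $i=1$ to be positive, so $\psi$ is strictly increasing.

In both cases $\psi(\tau)$ has the sign of $\tau-x_1^*$. Since $x^*_{\mathcal B}=-M_{\mathcal B}^{-1}q_{\mathcal B}$ has polynomial length, bisection followed by rational reconstruction finds $x_1^*$ with polynomially many evaluations of $\psi$ at arguments of polynomial length. The recursion has fixed depth. ■

Thus, for matrices of defect two, the P-matrix condition gives a polynomial algorithm, while the conditions (G1)–(G3) used by the convergence theory do not, unless PromiseUEOPL is tractable.

Our lower bound has three limitations besides its dependence on a complexity assumption. The entries of $M$ and $q$ have polynomial length but may be exponentially large or small. The problem depends on the bound $H$ for the scalings. Finally, we obtain Moré's regularity condition at the stationary points, which is where his convergence theorem requires it, and not at every $x\ge0$. We do not know whether linear problems that are regular at every point are hard. That class contains the P-matrix problems, whose hardness is conjectured in [7].
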